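# CONVERGENCE OF THE LINEAR PROGRAMMING METHOD FOR RATIONAL APPROXIMATION WITH NONDEGENERATE DENOMINATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A short convergence proof for the Har-El–Kaniel algorithm. It assumes their finiteness condition on the extrema, and a condition which their proof uses tacitly: a subsequence of the denominators is bounded above and away from zero. An example shows that without the second condition the theorem is false.

## 1. Introduction

Let $f$ be continuous on $[a,b]$, and let $\|\cdot\|$ be the maximum norm. Write $R_{l,m}$ for the set of quotients

$$R=P/Q,\qquad \deg P\le l,\quad \deg Q\le m,\quad Q>0\ \text{ on }[a,b],\tag{1}$$

and put $d^*=\inf\{\|R-f\|:R\in R_{l,m}\}$.

Har-El and Kaniel [6] generate approximations $P_K/Q_K$ by linear programming and a line search. They assert that the errors tend to $d^*$, provided every error curve has finitely many positive maxima and negative minima. Their argument has five propositions, two of them quoted from the characterization theory of best approximations. It also takes for granted, in Propositions 1 and 5 of [6], that the coefficients converge along a subsequence to those of a pair with positive denominator. This amounts to condition (H) below.

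We prove the theorem with (H) made explicit. The assertion without (H), as printed in [6], is false. Section 4 gives a cubic $f$ and a starting point for which the algorithm fails, whichever solutions of the linear programs are chosen.

The proof consists of two estimates for the value of the linear program. It uses neither the existence, the uniqueness, nor the characterization of a best approximation, and it needs no uniform descent lemma. The lower estimate inserts a fixed better approximation into the program, as in the convergence proofs for differential correction ([1], [4]). The upper estimate tests the line search with a step tending to zero, a device familiar from the analysis of Armijo's rule [2, §1.2], and then follows a single extreme point. The persistence of extreme points under perturbation is already used in [6]. For related methods in semi-infinite programming see [5].

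## 2. The linear programming algorithm

We restate the algorithm of [6] in terms of polynomials. Given $R_K=P_K/Q_K$ as in (1), put $S_K=R_K-f$ and $d_K=\|S_K\|$. Let $X_K$ be the set of points of $[a,b]$, endpoints included, at which $S_K$ has a positive local maximum or a negative local minimum. For polynomials $A,B$ of degrees at most $l,m$, the derivative of $P_K/Q_K$ in the direction $(A,B)$ is

$$L=(A-R_KB)/Q_K .$$

LINEAR PROGRAMMING PROBLEM. Find $A$, $B$ and the largest $\varepsilon$ such that

$$0\le\varepsilon\le d_K,\tag{2}$$

$$\text{all coefficients of $A$ and $B$ lie in }[-1,1],\tag{3}$$

$$\operatorname{sign}S_K(x)\,[S_K(x)+L(x)]+\varepsilon\le d_K\qquad(x\in X_K).\tag{4}$$

Let $(A_K,B_K,\varepsilon_K)$ be any solution, and let $L_K$ be the corresponding $L$. Call $\lambda$ *admissible* if $Q_K+\lambda B_K>0$ on $[a,b]$. For such $\lambda$,

$$\frac{P_K+\lambda A_K}{Q_K+\lambda B_K}-f=S_K+\lambda\,\frac{Q_K}{Q_K+\lambda B_K}\,L_K .\tag{5}$$

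The next pair is

$$P_{K+1}=P_K+\lambda_KA_K,\qquad Q_{K+1}=Q_K+\lambda_KB_K,$$

where $\lambda_K$ is an admissible value minimizing the norm of (5). As in [6], we consider sequences for which these minima are attained. Since $\lambda=0$ is admissible, $d_K$ decreases to a limit $d\ge d^*$.

## 3. Convergence

Of the following two conditions, the first is stated in [6] and the second is used there tacitly.

**(F)** For each $R\in R_{l,m}$, the function $R-f$ has finitely many positive local maxima and negative local minima.

**(H)** There are constants $\alpha,\beta>0$ and an infinite set $\mathcal K$ of indices such that $\alpha\le Q_K\le\beta$ on $[a,b]$ for $K\in\mathcal K$.

THEOREM. *If* (F) *and* (H) *hold, then $d_K\to d^*$.*

In the two propositions we assume (F) and (H), and $K$ runs through $\mathcal K$.

PROPOSITION 1. *If $d>d^*$, then $\varepsilon_K$ is bounded away from zero.*

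PROOF. Choose $A/B\in R_{l,m}$ with $e=\|A/B-f\|<d$. After multiplying $A$ and $B$ by a small positive constant, we have (3) and $0<B\le\alpha$. Then $w=B/Q_K$ satisfies $\theta\le w\le1$, where $\theta=(\min B)/\beta>0$. For this choice of $A$ and $B$,

$$S_K+L=(1-w)S_K+w\,(A/B-f),$$

and therefore

$$|S_K+L|\le d_K-w(d_K-e)\le d_K-\theta(d-e).$$

Thus (2) and (4) hold with $\varepsilon=\theta(d-e)$, so $\varepsilon_K\ge\theta(d-e)$. ∎

PROPOSITION 2. *Some subsequence of $\varepsilon_K$ tends to zero.*

PROOF. By (2) we may suppose $d>0$. Put $t_K=\sqrt{d_K-d_{K+1}}+1/K$, so that

$$t_K\to0,\qquad (d_K-d_{K+1})/t_K\to0 .$$

By (3) and (H), the step $t_K$ is admissible for large $K$, and $w_K=Q_K/(Q_K+t_KB_K)\to1$ uniformly. This step does no better than $\lambda_K$. Hence, by (5), there are a point $y_K$ and a sign $\sigma_K$ with

$$d_{K+1}\le\sigma_KS_K(y_K)+t_K\,w_K(y_K)\,\sigma_KL_K(y_K).\tag{6}$$

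The polynomials $A_K$, $B_K$, $Q_K$ and $P_K=(f+S_K)Q_K$ are bounded. Pass to a subsequence on which they converge, $y_K\to y$, and $\sigma_K=\sigma$ is constant. Since $Q_K\ge\alpha$, the functions $S_K$ and $L_K$ have uniform limits $\bar S$ and $\bar L$, with $\bar S+f\in R_{l,m}$ and $\|\bar S\|=d$.

Letting $K\to\infty$ in (6) gives $\sigma\bar S(y)=d$. Since $\sigma S_K\le d_K$, inequality (6) also gives $w_K(y_K)\,\sigma L_K(y_K)\ge-(d_K-d_{K+1})/t_K$. In the limit,

$$\sigma\bar L(y)\ge0.\tag{7}$$

By (F), there is an interval $J=[y-r,y+r]\cap[a,b]$, $r>0$, on which $y$ is the only maximum point of $\sigma\bar S$. Let $x_K$ maximize $\sigma S_K$ on $J$. Every limit point of $x_K$ maximizes $\sigma\bar S$ on $J$, so $x_K\to y$. For large $K$ we thus have $|x_K-y|<r$ and $\sigma S_K(x_K)>0$, whence $x_K\in X_K$. Now (4) and (7) give

$$0\le\varepsilon_K\le d_K-\sigma S_K(x_K)-\sigma L_K(x_K)\longrightarrow-\sigma\bar L(y)\le0 .\qquad∎$$

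The two propositions exclude $d>d^*$, and the theorem is proved.

## 4. Application

This section concerns the scope of (H) and is not needed for the proof above.

That proof is unchanged if $P_K$ and $Q_K$ are multiplied by a common positive constant between steps. Call the algorithm *normalized* if this constant is chosen so that the largest modulus of a coefficient of $Q_K$ is $1$. Then (H) can fail only if $\min Q_K\to0$, which is impossible for $m=0$. For $m\ge1$, the cancellation argument from the classical existence proof (see [3, Chapter 5]) gives the following test. We set $R_{-1,m-1}=\{0\}$.

PROPOSITION 3. *In the normalized algorithm,* (H) *holds if some $d_K$ is smaller than the distance from $f$ to $R_{l-1,m-1}$.*

PROOF. Suppose $\min Q_K\to0$. Along a subsequence, $P_K\to P$ and $Q_K\to Q\not\equiv0$, where $Q$ has a zero in $[a,b]$ and $|P-fQ|\le dQ$. Thus $P/Q$ is bounded on $[a,b]$ off the zeros of $Q$, and all these zeros cancel. The reduced fraction belongs to $R_{l-1,m-1}$ and has error at most $d$, contrary to the hypothesis. ∎

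Condition (H) cannot be omitted from the theorem.

EXAMPLE. Take $[a,b]=[0,1]$, $l=2$, $m=1$, and

$$f=x^3+17x-10,\qquad Q_1=x+\delta,\qquad P_1=(16x-15)Q_1+\delta,$$

with $\delta>0$ sufficiently small. Every $R-f$ is a nonconstant rational function, so (F) holds. The approximation $17x-10$ shows that $d^*\le1$. We show that *the algorithm can be continued indefinitely, and that $d_K>6$ for all $K$, whatever choices are made.*

We have $S_1=-5-x-x^3+\delta/(x+\delta)$, so $d_1<7$. Suppose inductively that the steps $j<K$ have been carried out, with $A_j(0)=1$ and $\lambda_j\ge0$. All constants implied by $O(\delta)$ below are absolute.

(i) *The error curve.* Since $f(0)=-10$, any $R=P/Q$ with error less than $7$ has $R(0)<-3$, and hence $P(0)<0$. But $P_K(0)=-14\delta+\sum_{j<K}\lambda_j$. Therefore $\sum_{j<K}\lambda_j<14\delta$, and by (3) no coefficient has moved by more than $14\delta$. In particular $0<Q_K(0)<15\delta$, while $Q_K(1)$ and $R_K(1)$ are both $1+O(\delta)$.

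Division of $P_K$ by $Q_K$ gives

$$S_K=G+\gamma/Q_K,$$

where $\gamma=O(\delta)$ is a constant, and $G$ differs from $-5-x-x^3$ by a linear polynomial with coefficients $O(\delta)$. If $\gamma\ge0$, then $S_K$ is strictly decreasing. If $\gamma<0$, then $S_K$ is negative and strictly concave. In either case $X_K\subset\{0,1\}$. Moreover $S_K(1)=-7+O(\delta)$ and $S_K'(1)=-4+O(\delta)$. Hence $1\in X_K$ and

$$d_K=7+O(\delta).\tag{8}$$

(ii) *The linear program.* We claim that every solution satisfies

$$A_K(0)=1,\qquad\varepsilon_K>2,\qquad L_K(0)\ne0.\tag{9}$$

The constraint at $1$ reads

$$\varepsilon\le d_K+S_K(1)+L(1).\tag{10}$$

Subject to (3), its right side is largest exactly when $A=1+x+x^2$ and $B=-1-x$, and it then equals $5+O(\delta)$. So the bound $\varepsilon\le d_K$ is never active.

Suppose first that $0$ is not a negative local minimum. The pair just named has $L(0)=(1+R_K(0))/Q_K(0)<-7$, so it satisfies the constraint at $0$, if there is one. It is therefore the unique optimal pair, and (9) holds.

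Suppose next that $0$ is a negative local minimum. Then $\gamma<0$, so $S_K(0)\le-5+O(\delta)$. The constraint at $0$ reads

$$\varepsilon\le d_K+S_K(0)+L(0).\tag{11}$$

The right sides of (10) and (11) both increase strictly with the constant term of $A$, so $A_K(0)=1$. The choice $A=1+x+x^2$, $B=0$ has $L(0)>7$ and $L(1)=3+O(\delta)$, so $\varepsilon_K\ge3+O(\delta)$. Then (11) gives $L_K(0)\ge3-7+5+O(\delta)>0$. This proves (9).

(iii) *The line search.* Let $\Lambda$ be the set of admissible $\lambda$ for which (5) has norm at most $d_K$. It contains $0$. At a point where $|S_K|=d_K$, the signs of $S_K$ and $L_K$ are opposite, by (4) and (9). Hence $\Lambda$ contains no negative number. Also $P_K(0)+\lambda<0$ for $\lambda\in\Lambda$, so $\Lambda\subset[0,14\delta]$.

For $\lambda\in[0,14\delta]$ the polynomial $Q_K+\lambda B_K$ is increasing in $x$, so admissibility depends only on its value at $x=0$. If that value tends to zero, then (5) becomes unbounded at $0$, because $L_K(0)\ne0$. Thus $\Lambda$ is compact, the minimum is attained, and every minimizer has $\lambda_K\ge0$.

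This completes the induction. By (8), $d_K>6$ for all $K$, although $d^*\le1$.

The failure is not caused by common factors. By (9) and (10) we have $L_K(1)>0$. If $|S_{K+1}|$ attained its maximum only at $1$, a slightly larger step would therefore be better than $\lambda_K$. Hence $|S_{K+1}(0)|=d_{K+1}>6$, which forces $\gamma\ne0$ at step $K+1$. So every iterate is in lowest terms.

Nor does normalization help. It divides the new pair by a number in $[1-\lambda_K,1+\lambda_K]$, so $\pi_K=-P_K(0)$ satisfies

$$0<\pi_{K+1}\le\frac{\pi_K-\lambda_K}{1-\lambda_K}\le\pi_K-\tfrac12\lambda_K .$$

The sum of the steps then stays below $28\delta$, the coefficients again move by $O(\delta)$, and the same induction applies.

## References

1. I. Barrodale, M. J. D. Powell, and F. D. K. Roberts, *The differential correction algorithm for rational $\ell_\infty$-approximation*, SIAM J. Numer. Anal. **9** (1972), 493–504.
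2. D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, Mass., 1999.
3. E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.
4. E. W. Cheney and H. L. Loeb, *On rational Chebyshev approximation*, Numer. Math. **4** (1962), 124–127.
5. C. Gonzaga, E. Polak, and R. Trahan, *An improved algorithm for optimization problems with functional inequality constraints*, Memorandum UCB/ERL M78/56, University of California, Berkeley, 1977.
6. J. Har-El and S. Kaniel, *Linear programming method for rational approximation*, Israel J. Math. **16** (1973).
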